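# Normal Approximation Beyond the Berry–Esseen Rate for Supersmooth Deconvolution of Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the kernel deconvolution estimator of the $p$-dimensional density of a stationary process approaches normality, at a point where the observations have positive density. The noise characteristic function is zero-free, decays like $\exp(-a|t|^\beta)$, and has a limiting phase. The kernel is band-limited, and the bandwidth makes the variance of order $n^{\theta-1}$, $0<\theta<1$. For $\rho$-mixing processes with summable coefficients, and for strongly mixing processes with $\alpha(k)=O(k^{-2})$, the estimator standardized by its mean and variance is normal to within $n^{-(1+\gamma\theta)/2}$, where $\gamma=\min(1,2-2^{1-\beta})$. All orders are up to logarithmic factors. The error is thus smaller than $n^{-1/2}$, and the bound improves as the variance grows. We also treat $\alpha(k)=O(k^{-r})$, $1<r<2$, and Studentization under geometric mixing. The exponents are shown to be sharp for $\beta\le2$, and an exact constant is found for Gaussian noise and smooth i.i.d. signals.

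*Key words and phrases:* Deconvolution of multivariate densities, mixing processes, Berry–Esseen bounds, Edgeworth expansions.

## I. INTRODUCTION

Suppose that a stationary process $\{X_i\}_{i=-\infty}^\infty$ is seen only through
$$Y_i=X_i+\varepsilon_i. \tag{1.1}$$
The $\varepsilon_i$ are i.i.d., independent of $\{X_i\}$, and have a known density $\bar h$ with characteristic function $\bar\phi_h$. For a fixed $p\ge1$ one wishes to estimate the joint density $f(\mathbf x;p)$ of $X_1,\dots,X_p$. We consider supersmooth noise, for which $|\bar\phi_h(t)|$ decays like $\exp(-a|t|^\beta)$.

Kernel deconvolution estimators go back to Carroll and Hall [2] and Stefanski and Carroll [19]. Fan [7] proved their asymptotic normality for i.i.d. data and $p=1$. Masry [15, 16] treated mixing processes and all $p$. For i.i.d. data, van Es and Uh [5, 6] found the asymptotic variance and showed that its form changes at the Cauchy index $\beta=1$. Kulik [13] studied linear processes, including those with long memory.

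These results do not say how accurate the normal approximation is. Masry [16, Remark 3.2] warned that convergence in distribution may be slow in the supersmooth case, because the variance may tend to zero slowly. On the other hand, the simulations of van Es and Gugushvili [4] agreed better with the limit theory at higher noise levels. We know of no earlier determination of the rate.

General theory does not settle the matter. The Berry–Esseen bound is never of smaller order than $n^{-1/2}$, nor are its versions for dependent data (Tikhomirov [20], Rio [17], Jirak and Wu [12]). The Edgeworth expansions of Götze and Hipp [11] and Lahiri [14] reach further, but impose approximate Markov and conditional Cramér conditions in addition to mixing.

The purpose of this paper is to find the rate. It turns out that slow decay of the variance *helps*. Let the variance be of order $n^{\theta-1}$ and let $\alpha(k)=O(k^{-r})$, $1<r\le2$. Under Assumption 2.1 below, Theorem 2.1 bounds the Kolmogorov distance of the standardized estimator from normality, up to logarithmic factors, by
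$$n^{-(1+\gamma\theta)/2}+n^{1-(1+r)(1+\theta)/2},\qquad \gamma=\min(1,\,2-2^{1-\beta}). \tag{1.2}$$
The exponents do not depend on $p$, and (1.2) is always $o(n^{-1/2})$ when $r=2$. Theorem 2.2 obtains the first rate for a Studentized estimator under geometric mixing. Section III shows that the first term is attained for symmetric stable noise of every index, and that the second is also attained. For Gaussian noise, smooth i.i.d. signals and $p\ge2$, the distance at a diagonal point where $f>0$ is asymptotically a constant divided by $n$ times the standard error.

We now fix the notation. Let $\bar\phi_K$ be the Fourier transform of the kernel and $b_n$ the bandwidth. We observe $Y_1,\dots,Y_{n+p-1}$, so that there are $n$ windows $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$. The estimator of [16] is
$$\hat f_n(\mathbf x;p)=\frac1n\sum_{j=0}^{n-1}Z_j,\qquad Z_j=\prod_{l=1}^pW_n(x_l-Y_{j+l}),$$
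where
$$W_n(y)=\frac1{2\pi}\int e^{-ity}\,\frac{\bar\phi_K(b_nt)}{\bar\phi_h(t)}\,dt. \tag{1.3}$$
The point $\mathbf x$ is fixed. Put $\sigma^2(n)=\operatorname{var}[\hat f_n]$, $\sigma_0^2(n)=\operatorname{var}[Z_0]$, and
$$S_n=\frac{\hat f_n-E\hat f_n}{\sigma(n)},\qquad S_n^0=\sqrt n\,\frac{\hat f_n-E\hat f_n}{\sigma_0(n)}.$$
The second statistic is the one in [16, Theorem 3.1]. For a random variable $S$ let $\Delta(S)=\sup_z|P[S\le z]-\Phi(z)|$, where $\Phi$ is the standard normal distribution function. Conditional expectation given the whole process $\{X_i\}$ is denoted by $E_X$.

We write $A\lesssim B$ if $A\le C(\ln n)^CB$ for some $C$ and all large $n$, uniformly in the indices involved. Further, $A=\tilde O(B)$ means $|A|\lesssim B$, and $A\approx B$ means $A\lesssim B\lesssim A$.

## II. RATES OF CONVERGENCE TO NORMALITY

Let $\alpha(k)$ and $\rho(k)$ be the strong mixing and maximal correlation coefficients of $\{X_i,\varepsilon_i\}$. For real $U,V$ measurable with respect to a past and a future $k$ steps apart,
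$$|\operatorname{cov}\{U,V\}|\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{cov}\{U,V\}|\le\rho(k)\|U\|_2\|V\|_2. \tag{2.1}$$

**Assumption 2.1.**

(i) $\bar\phi_h$ has no zeros, and $B_1t^{\beta_0}e^{-at^\beta}\le|\bar\phi_h(t)|\le B_2t^{\beta_0}e^{-at^\beta}$ for large $t$, where $a,\beta,B_1,B_2>0$ and $\beta_0$ is real.

(ii) $\bar\phi_h(t)/|\bar\phi_h(t)|$ has a limit as $t\to+\infty$.

(iii) $\bar\phi_K$ is real, even and bounded, vanishes outside $[-d,d]$, and is continuous at $0$ with value $1$. For some $B_3>0$ and $m\ge0$, $\bar\phi_K(t)\ge B_3(d-t)^m$ in a left neighborhood of $d$.

(iv) The density $g(\mathbf x;p)=E\prod_l\bar h(x_l-X_l)$ of $\mathbf Y_0$ is positive at $\mathbf x$.

By (i), $\bar h$ can be taken bounded and uniformly continuous. Conditions (i)–(iii) follow from the assumptions of [16, Section III], and they also admit the sinc kernel.

**Assumption 2.2.** Either $\alpha(k)=O(k^{-r})$ for some $1<r\le2$, or $\sum\rho(k)<\infty$. In the latter case we put $r=2$.

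In both cases $\sum\alpha(k)<\infty$. Throughout the paper we use the bandwidths of [16, Remark 3.1],
$$b_n=d\left(\frac{2ap}{\theta\ln n}\right)^{1/\beta},\qquad 0<\theta<1.$$
With $\gamma$ as in (1.2), put
$$T=d/b_n,\qquad w=e^{aT^\beta}=n^{\theta/(2p)},\qquad \eta_n=n^{-(1+\gamma\theta)/2}.$$
Note that $T\approx1$. The lemmas of this section are proved in the Appendix.

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2 we have the following.*

(a) *$|W_n|+|W_n'|\lesssim w$ on the line. There is an interval $I_n\subset[-5/T,5/T]$ of length $1/(5T)$ on which $|W_n|\approx|W_n'|\approx w$.*

(b) *$|E_XZ_j|\lesssim1$, $\ |E_X[Z_jZ_k]|\lesssim w^{2(p-|j-k|)_+}$, and $|E_X[Z_jZ_kZ_l]|\lesssim w^{(3-\gamma)p}$.*

(c) *$\sigma_0^2(n)\approx n^\theta$ and $n\sigma^2(n)/\sigma_0^2(n)=1+\tilde O(n^{-\theta/p})$.*

The last bound in (b) is the source of the fast rate. The absolute third moment of $Z_j$ is of order $w^{3p}$, but integration over the noise cancels a factor $w^{\gamma p}$ in the signed moment. Our principal result is the following.

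**THEOREM 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *We have*
$$\Delta(S_n)\lesssim\eta_n+n^{1-(1+r)(1+\theta)/2}.$$

(b) *If $r=2$, then $\kappa_n=ES_n^3$ satisfies $|\kappa_n|\lesssim\eta_n$, and*
$$\sup_z\Big|P[S_n\le z]-\Phi(z)-\frac{\kappa_n}6(1-z^2)\Phi'(z)\Big|\lesssim n^{-1}+\eta_nn^{-\theta/2}.$$

Combining (a) with Lemma 2.1(c) gives a rate for $S_n^0$.

**COROLLARY 2.1.** *Under Assumptions 2.1 and 2.2,*
$$\Delta(S_n^0)\lesssim n^{-\theta/p}+\eta_n+n^{1-(1+r)(1+\theta)/2}.$$

To replace $\sigma(n)$ by an estimate, let $\ell=\lfloor\ln^2n\rfloor$ and
$$\hat\sigma^2(n)=\frac1{n^2}\sum_{\substack{0\le j,k<n\\|j-k|\le\ell}}(Z_j-\hat f_n)(Z_k-\hat f_n),\qquad \hat S_n=\frac{\hat f_n-E\hat f_n}{\hat\sigma(n)},$$
with $\hat S_n=0$ if $\hat\sigma^2(n)\le0$.

**THEOREM 2.2.** *Let Assumption 2.1 hold and let $\alpha(k)=O(e^{-ck})$ for some $c>0$. Then $\Delta(\hat S_n)\lesssim\eta_n$.*

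*Remark 2.1.* The bound in Theorem 2.1(a) is $o(n^{-1/2})$ when $r>(2-\theta)/(1+\theta)$. If $\theta\ge1/2$, this covers every $r>1$. For $\beta\ge1$ and $r\ge2/(1+\theta)$, the bound reads $\sigma(n)\Delta(S_n)\lesssim1/n$.

*Remark 2.2.* For $p\ge2$ the term $n^{-\theta/p}$ in Corollary 2.1 cannot be removed (Theorem 3.2(b)). Thus $S_n^0$ can indeed converge slowly, as Masry expected. The cause, however, is that $\sigma_0(n)$ ignores the overlap of the windows. The effect is worst for small $\theta$, where the variance decays fastest.

*Remark 2.3.* As in [16, Theorem 3.1], the centering is at the smoothed density $E\hat f_n$. For densities of finite smoothness the bias generally dominates $\sigma(n)$. If the bias is $\tilde O(1/n)$, then Theorems 2.1(a) and 2.2 also hold with centering at $f(\mathbf x;p)$, because $1/(n\sigma(n))\lesssim\eta_n$. This happens for the sinc kernel when the characteristic function of $f$ is $O(\exp(-A\sum|t_l|^\beta))$ with $A\ge2ap/\theta$.

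Both theorems follow from one statement about sums of local functions. Let $Q_n$ be the cube $\{\mathbf y:x_l-y_l\in I_n,\ 1\le l\le p\}$. Consider
$$S=n^{-1/2}\sum_{j=0}^{n-1}U_j,$$
where $U_j$ is a smooth function, depending on $n$ and $j$, of $Y_{j+1},\dots,Y_{j+q}$. Here $p\le q\lesssim1$, and $q=p$ in the $\rho$-mixing case. Write $\partial_k$ for differentiation in $Y_k$. We call $S$ *admissible* if $EU_j=0$, $\operatorname{var}[S]=1$,
$$|U_j|\lesssim1,\qquad|E_XU_j|\lesssim n^{-\theta/2},\qquad|E_X[U_jU_kU_l]|\lesssim n^{-\gamma\theta/2}, \tag{2.2}$$
and, for $0\le j<n$,
$$|\partial_{j+1}\cdots\partial_{j+p}S|\approx n^{-1/2}\quad\text{whenever }\mathbf Y_j\in Q_n. \tag{2.3}$$

**PROPOSITION 2.1.** *Under Assumptions 2.1 and 2.2, the conclusions of Theorem 2.1 hold with any admissible $S$ in place of $S_n$. They hold uniformly over sums that are admissible with the same constants.*

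We need two further lemmas. The first takes the place of a Cramér condition. The second is a version, for bounded summands, of Rio's Lindeberg bound [17].

**LEMMA 2.2.** *If $S$ is admissible, there is $\tau_n$ with $\ln n\le\tau_n\lesssim1$ such that $|Ee^{i\tau S}|\lesssim1/n$ for all $|\tau|\ge\tau_n$.*

**LEMMA 2.3.** *With $q$ as above, let $\zeta_j$, $1\le j\le n$, be centered real functions of $X_j,\dots,X_{j+q-1}$ with $|\zeta_j|\le\delta$. Put $M=\sum\zeta_j$. Then, uniformly in $0<\delta\lesssim n^{-(1+\theta)/2}$,*
$$EM^2\lesssim n\delta^2,\qquad |Ee^{iM}-e^{-EM^2/2}|\lesssim n\delta^{1+r}.$$

*Proof of Proposition 2.1.* Let $M$, $V$ and $\Gamma$ be the first three cumulants of $S$ given $\{X_i\}$. Put $V'=V-EV$ and $\delta_n=n^{-(1+\theta)/2}$. Then $EV+EM^2=1$, and
$$EM^2\lesssim n^{-\theta},\qquad EV'^2\lesssim n^{-1},\qquad|\Gamma|\lesssim\eta_n. \tag{2.4}$$
The first bound follows from Lemma 2.3, since the summands of $M$ are $\tilde O(\delta_n)$. The second follows from (2.1), since $V$ is an average of $n$ terms of size $\tilde O(1)$, each depending on at most $2q$ consecutive $X_i$. For the third, the conditional joint cumulant of $U_j,U_k,U_l$ vanishes except for $O(nq^2)$ triples, and by (2.2) it is always $\tilde O(n^{-\gamma\theta/2})$.

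For higher cumulants we use a bound of Féray, Méliot and Nikeghbali [9, Chapter 9]: if $N$ variables are bounded by $A$ and have a dependency graph of maximal degree $D$, then the $k$th cumulant of their sum is at most $2^{k-1}k^{k-2}N(D+1)^{k-1}A^k$ in modulus. Given $\{X_i\}$, this applies to the $U_j$ with $D+1\le2q$ and $A\lesssim1$. Hence the $k$th conditional cumulant of $S$ is at most $k!\,n(4eqA/\sqrt n)^k$ in modulus.

For $|\tau|\le\tau_n$ the cumulant series therefore converges, and its terms of order $k\ge4$ sum to $\tilde O(1/n)$. Since $\Gamma^2\lesssim1/n$,
$$E_Xe^{i\tau S}=e^{i\tau M-\tau^2V/2}(1-i\tau^3\Gamma/6)+\tilde O(1/n).$$
As $V\ge0$, Taylor's formula gives $e^{-\tau^2V/2}=e^{-\tau^2EV/2}(1-\tau^2V'/2)+\tilde O(V'^2)$. Taking expectations and using (2.4),
$$Ee^{i\tau S}=e^{-\tau^2EV/2}\Big\{Ee^{i\tau M}-\frac{\tau^2}2E[e^{i\tau M}V']-\frac{i\tau^3}6E[e^{i\tau M}\Gamma]\Big\}+\tilde O(1/n). \tag{2.5}$$
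By Lemma 2.3,
$$Ee^{i\tau M}=e^{-\tau^2EM^2/2}+\tilde O\big(n|\tau\delta_n|^{1+r}\big). \tag{2.6}$$
Since $EV'=0$, we have $|E[e^{i\tau M}V']|\le|\tau|\,\|M\|_2\|V'\|_2\lesssim\delta_n\le\eta_n$. Thus
$$Ee^{i\tau S}=e^{-\tau^2/2}+\tilde O(\eta_n+n\delta_n^{1+r}),\qquad|\tau|\le\tau_n. \tag{2.7}$$

Now let $r=2$. Dividing the imaginary part of (2.6) by $\tau^3$ and letting $\tau\to0$ gives $|EM^3|\lesssim n\delta_n^3\le\eta_nn^{-\theta}$. The identity
$$\kappa:=ES^3=E\Gamma+3E[MV']+EM^3$$
then shows that $|\kappa|\lesssim\eta_n$. Next, $|e^{iu}-1-iu|^2\le C(\cos u-1+u^2/2)$ for real $u$. So the real part of (2.6) gives
$$E|e^{i\tau M}-1-i\tau M|^2\lesssim n^{-2\theta}+n\delta_n^3\lesssim n^{-2\theta}.$$
By the Cauchy–Schwarz inequality,
$$E[e^{i\tau M}V']=i\tau E[MV']+\tilde O(n^{-\theta-1/2}),\qquad E[e^{i\tau M}\Gamma]=E\Gamma+\tilde O(\eta_nn^{-\theta/2}).$$
Substituting in (2.5), and using $EV=1+\tilde O(n^{-\theta})$ in the last two terms, we obtain
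$$Ee^{i\tau S}=e^{-\tau^2/2}(1-i\kappa\tau^3/6)+\tilde O(n^{-1}+\eta_nn^{-\theta/2}),\qquad|\tau|\le\tau_n. \tag{2.8}$$

Let $\Psi$ be the approximating function in (a) or (b). Its Fourier–Stieltjes transform $\hat\Psi$ is the main term of (2.7) or (2.8). Esseen's inequality [8, Section XVI.3] gives
$$\sup_z|P[S\le z]-\Psi(z)|\le\frac1\pi\int_{-n}^n\frac{|Ee^{i\tau S}-\hat\Psi(\tau)|}{|\tau|}\,d\tau+O(1/n).$$
For $|\tau|\le1/n$ the numerator is $O(\tau^2)$. For $1/n\le|\tau|\le\tau_n$ we use (2.7) or (2.8), and for $|\tau|\ge\tau_n$ we use Lemma 2.2. The integration costs only a factor $O(\ln n)$. ∎

*Proof of Theorem 2.1.* Take $q=p$ and
$$U_j=\frac{Z_j-EZ_j}{\sqrt n\,\sigma(n)}. \tag{2.9}$$
By Lemma 2.1, $\sqrt n\,\sigma(n)\approx w^p=n^{\theta/2}$, and (2.2) follows. The only summand that involves all of $Y_{j+1},\dots,Y_{j+p}$ is $Z_j$. Therefore
$$|\partial_{j+1}\cdots\partial_{j+p}S_n|=\frac1{n\sigma(n)}\prod_{l=1}^p|W_n'(x_l-Y_{j+l})|,$$
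and (2.3) follows from Lemma 2.1(a). Thus $S_n$ is admissible. ∎

*Proof of Theorem 2.2.* Keep (2.9) and put $q=p+\ell$. Mixing coefficients at lags $\ell-p$ and beyond are smaller than every power of $1/n$. Let $H_j$ be
$$U_j^2+2\sum_{j<k\le\min(j+\ell,\,n-1)}U_jU_k$$
minus its mean, and let $H=n^{-1}\sum H_j$. Expanding the definition of $\hat\sigma^2(n)$, and bounding the omitted covariances by (2.1), we find
$$\hat\sigma^2(n)/\sigma^2(n)=1+H+\tilde O\big((1+S_n^2)/n\big).$$

We claim that $|S_n|+\sqrt n|H|\lesssim1$ outside an event of probability $O(1/n)$. Split $\sum U_j$ and $\sum H_j$ according to the residue of $j$ modulo $2q$. Within a class, the conditional expectation of a term given its predecessors has $L_1$ norm $\tilde O(\alpha(q))$. Markov's inequality disposes of these conditional expectations. What remains is a martingale with increments $\tilde O(1)$, and Azuma's inequality proves the claim.

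Outside that event, $\hat\sigma(n)/\sigma(n)=1+H/2+\tilde O(1/n)$. Put $S^z=S_n-zH/2$. There is then a deterministic $u_n\lesssim1/n$ such that, for $|z|\le\ln n$,
$$P[S^z\le z-u_n]-O(1/n)\le P[\hat S_n\le z]\le P[S^z\le z+u_n]+O(1/n). \tag{2.10}$$

The summands $U_j-zH_j/(2\sqrt n)$ of $S^z$ differ from $U_j$ by $\tilde O(n^{-1/2})$, so they satisfy (2.2). The mixed derivative of $H$ is $\tilde O(1/n)$, so (2.3) persists. Moreover $\operatorname{var}[H]\lesssim1/n$ and
$$|\operatorname{cov}\{S_n,H\}|\le n^{-3/2}\sum_{j,k}|E[U_kH_j]|\lesssim\eta_n,$$
by (2.2) for $|j-k|\le2q$ and by (2.1) otherwise. Hence $\operatorname{var}[S^z]=1+\tilde O(\eta_n)$, and $S^z$ divided by its standard deviation is admissible, uniformly in $|z|\le\ln n$.

Proposition 2.1 with $r=2$ gives $\Delta(S^z)\lesssim\eta_n$. The result follows from (2.10) for $|z|\le\ln n$, and by monotonicity for the remaining $z$. ∎

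## III. EXACT ORDER OF THE ERROR

We begin with Gaussian noise, where the leading term can be computed.

**THEOREM 3.1.** *Let $\bar\phi_h(t)=e^{-at^2}$ and let Assumption 2.1(iii) hold. Let the $X_i$ be i.i.d., with a characteristic function $\phi_X$ that decays faster than every power. Then, at every point $\mathbf x=(x,\dots,x)$,*
$$n\,\sigma(n)\,\Delta(S_n)\to\frac{c_p\,f(\mathbf x;p)}{6\sqrt{2\pi}},\qquad c_p=\frac{11\cdot3^p-18p-15}2.$$

Thus $c_1=0$, $c_2=24$ and $c_3=114$. The next theorem shows that the exponents of Section II cannot be improved, even for $p=1$.

**THEOREM 3.2.** *Let $\mathbf x=\mathbf 0$ and let Assumption 2.1(i)–(iii) hold.*

(a) *Suppose that $\bar\phi_h(t)=e^{-a|t|^\beta}$, $0<\beta\le2$, and that $\bar\phi_K(t)\ge B_3(d-|t|)^m$ on all of $(-d,d)$. Let the $X_i$ be i.i.d. with characteristic function $e^{-11a|t|^\beta}$. Then $\Delta(S_n)\approx\Delta(\hat S_n)\approx\eta_n$.*

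(b) *In the setting of* (a), *if $p\ge2$, then $\Delta(S_n^0)\approx n^{-\theta/p}$.*

(c) *For each $1<r\le2$ there is a stationary process, with smooth positive joint densities and $\alpha(k)=O(k^{-r})$, such that $\Delta(S_n)\gtrsim n^{1-(1+r)(1+\theta)/2}$.*

*Remark 3.1.* The sinc and Fejér kernels satisfy the condition in (a). In each part the process does not change with $n$, and the bound holds for all large $n$. We do not determine the powers of $\ln n$ in general, nor whether $\eta_n$ is attained when $\beta>2$.

In the i.i.d. cases we may take $\mathbf x=\mathbf 0$. We write $\xi_j=W_n(-Y_j)$ and $\mu_k=E\xi_j^k$, so that $Z_j=\xi_{j+1}\cdots\xi_{j+p}$. By dominated convergence, $\mu_1\to f_0:=f(0;1)$.

*Proof of Theorem 3.1.* We have $\xi_j=\int e^{itY_j}\nu(dt)$, where $\nu(dt)=(2\pi)^{-1}\bar\phi_K(b_nt)e^{at^2}dt$. Let $\omega$ be the total variation of $\nu$. The proof of Lemma 2.1 shows that $\omega\approx w$. The variation on $|t|<T-T^{-1/2}$ is $\tilde O(we^{-a\sqrt T})=o(\omega)$. Each of the two remaining end intervals therefore carries positive mass $(1+o(1))\omega/2$. In
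$$\mu_2=\iint E e^{i(t_1+t_2)Y_1}\,\nu(dt_1)\nu(dt_2),$$
the integrand tends to $1$ for opposite ends and to $0$ for equal ends. Hence $\mu_2\sim\omega^2/2$.

With $s=t_1+t_2+t_3$,
$$\mu_3=\iiint\phi_X(s)e^{-as^2}\,\nu(dt_1)\nu(dt_2)\nu(dt_3).$$
This is six times the integral over $t_2\le t_3\le t_1$. There put $t_1=T-u$ and $t_2=-T+v$, so that $0\le u\le T-t_3$ and $0\le v\le T+t_3$. Using $2uv\le u^2+v^2$,
$$\sum t_k^2-s^2=2T^2-2u(T-t_3)-2v(T+t_3)+2uv\le2T^2-u(T-t_3)-v(T+t_3). \tag{3.1}$$
By (3.1) and the decay of $\phi_X$, the region $|s|>T^{1/4}$ contributes $o(\omega^2)$. If $|s|\le T^{1/4}$, then $|t_3|\le(T+|s|)/2\le2T/3$. So by (3.1) the part with $\max(u,v)>T^{-1/2}$ also contributes $o(\omega^2)$.

In the remaining region the ordering is automatic and $|t_3^2-s^2|\le3T^{-1/4}$. The integral over $t_3$ therefore tends to $(2\pi)^{-1}\int\phi_X=f_0$, uniformly in $u$ and $v$. Thus
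$$\mu_3=6(\omega/2)^2(f_0+o(1))=(3f_0+o(1))\mu_2.$$

Consider now the joint cumulant of $Z_0,Z_l,Z_k$, where $0\le l\le k$. It vanishes for $k>2p-2$. If $k>p$, fewer than $p$ sites are covered more than once, and it is $o(\mu_2^p)$. If $k\le p$, then
$$E[Z_0Z_lZ_k]=\mu_3^{p-k}\mu_2^k\mu_1^k=(3^{p-k}f_0^p+o(1))\mu_2^p.$$
In passing to the cumulant, each pair of equal indices subtracts $(f_0^p+o(1))\mu_2^p$, and all other corrections are $o(\mu_2^p)$. Counting the orderings of the indices, the third cumulant of $\sum Z_j$ is $n\mu_2^p(cf_0^p+o(1))$, where
$$c=3^p-3+6\sum_{k=1}^p\big[(3^{p-k}-1)+(k-1)3^{p-k}\big].$$
Since $\sum_{k=1}^pk3^{p-k}=(3^{p+1}-2p-3)/4$, we have $c=c_p$.

By Lemma 2.1(c), $(n\sigma(n))^2\sim n\mu_2^p$. Hence $n\sigma(n)\kappa_n\to c_pf_0^p$. The remainder in Theorem 2.1(b) is $o(1/(n\sigma(n)))$, and $|1-z^2|\Phi'(z)$ has maximum $(2\pi)^{-1/2}$. ∎

*Proof of Theorem 3.2.* (a) The characteristic function of $Y=Y_1$ is $\psi(t)=e^{-12a|t|^\beta}$. We have $\xi_1=\int_0^T\cos(tY)\,\nu_+(dt)$, with the positive measure $\nu_+(dt)=\pi^{-1}\bar\phi_K(b_nt)e^{at^\beta}dt$. For $s,t\ge0$ put
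$$R(s,t)=\operatorname{cov}\{\cos sY,\cos tY\}=\tfrac12[\psi(s-t)+\psi(s+t)]-\psi(s)\psi(t).$$
Since $\beta\le2$, we have $\frac12(|s-t|^\beta+|s+t|^\beta)\le(s^2+t^2)^{\beta/2}\le s^\beta+t^\beta$. Consequently
$$\tfrac12\big[\psi(s-t)^{1/2}-\psi(s+t)^{1/2}\big]^2\le R(s,t)\le\psi(s-t). \tag{3.2}$$

For $t_1\ge t_2\ge t_3\ge0$, the joint cumulant of the three variables $\cos t_kY$ equals
$$\tfrac12R(t_1-t_2,t_3)+\tfrac12R(t_1+t_2,t_3)-\psi(t_1)R(t_2,t_3)-\psi(t_2)R(t_1,t_3). \tag{3.3}$$
One of $t_2$ and $t_1-t_3$ is at least $t_1/2$. So each subtracted term is at most $\psi(t_1/2)\le e^{-3at_1^\beta}$, and its integral against $\nu_+^{\otimes3}$ over the ordered region is $O(T^3)$.

The first two terms of (3.3) are nonnegative. By (3.2), the first is $\gtrsim1$ on the box
$$[T-2/T,\,T-1/T]\times[T-4/T,\,T-3/T]\times[1,2]\qquad\text{if }\beta\ge1,$$
$$[T-2,\,T-1]\times[T/2,\,T/2+1]\times[T/2-1,\,T/2]\qquad\text{if }\beta<1.$$
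These boxes have $\nu_+^{\otimes3}$-measure $\gtrsim w^2$ and $\gtrsim w^{1+2^{1-\beta}}$, respectively. Hence $E(\xi_1-\mu_1)^3\gtrsim w^{3-\gamma}$.

Now $\sum_j(Z_j-EZ_j)$ is a multilinear polynomial, with nonnegative coefficients, in the independent centered variables $\xi_k-\mu_1$. Every term in the expansion of its cube therefore has nonnegative expectation. Keeping only the cubes of the $n$ monomials of degree $p$ gives
$$\kappa_n\gtrsim\frac{n\,w^{(3-\gamma)p}}{(n\sigma(n))^3}\approx\eta_n.$$
By Theorem 2.1(b), $P[S_n\le0]-\frac12\gtrsim\eta_n$. The same holds for $\hat S_n$, because $P[\hat\sigma^2(n)\le0]=O(1/n)$. The upper bounds are Theorems 2.1 and 2.2.

(b) For $1\le l<p$ we have $\operatorname{cov}\{Z_0,Z_l\}=\mu_1^{2l}\mu_2^{p-l}-\mu_1^{2p}\approx w^{2(p-l)}$, and the covariances at larger lags vanish. Hence $S_n^0=\lambda_nS_n$ with $\lambda_n-1\approx n^{-\theta/p}$. Therefore $P[S_n^0\le1]=\Phi(1/\lambda_n)+\tilde O(\eta_n)$. Since $\theta/p<1/2$, this and Corollary 2.1 prove (b).

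(c) We use long sojourns, in the spirit of Davydov's examples [3]. Let $D_k,L_k,N_k$, $k\in\mathbb Z$, all be independent. Here $P[D_k\ge u]=u^{-1-r}$ for $u=1,2,\dots$, the label $L_k$ is uniform on $\{0,1\}$, and $N_k$ is standard normal. Put
$$J(j)=\min\{k\le j:k+D_k>j\},\qquad X_j=N_j+L_{J(j)}.$$
The minimum exists by the Borel–Cantelli lemma. The process is stationary, and its joint densities are finite Gaussian mixtures.

The probability that $k+D_k>u$ for some $k\le0$ is $O(u^{-r})$. Outside this event, $\{X_j,\varepsilon_j\}_{j\ge u}$ agrees with a sequence built only from variables of positive index. Thus $\alpha(u)=O(u^{-r})$.

Let $u=\lceil n\sigma(n)(\ln n)^A\rceil$, with the constant $A$ chosen below. Then $u=o(n)$ and $nu^{-1-r}\to0$. For $1\le k\le n/2$, let $\mathcal E_k$ be the event that $D_k\ge2u$ and $l+D_l\le k+u$ for all $l<k$. We have $P[\mathcal E_k]\sim(2u)^{-1-r}$, and $P[\mathcal E_k\cap\mathcal E_l]\le(2u)^{-2-2r}$ for $k\ne l$. By Bonferroni's inequality, $P[\bigcup\mathcal E_k]\ge c\,nu^{-1-r}$. On $\mathcal E_k$ we have $J(j)=k$ for $k+u\le j<k+2u$.

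Given the sequences $D$ and $L$, the observations are independent. Hence $\operatorname{var}[S_n\mid D,L]\lesssim1$ and
$$E[Z_j\mid D,L]=\prod_{l=1}^p\pi_n(L_{J(j+l)}),\qquad \pi_n(v)=EW_n(-N_0-v-\varepsilon_0)\to\Phi'(v).$$
Fix $D$ such that some $\mathcal E_k$ occurs, and take the least such $k$. For large $n$, changing $L_k$ from $1$ to $0$ decreases none of these products, and increases at least $u-p$ of them by an amount bounded away from zero. So, with conditional probability at least $1/2$ given $D$,
$$|E[S_n\mid D,L]|\ge c(\ln n)^A.$$
For $A$ large enough, Chebyshev's inequality now gives $P[|S_n|>\ln n]\ge c\,nu^{-1-r}$. The corresponding normal probability is smaller than every power of $1/n$. Finally $nu^{-1-r}\approx n^{1-(1+r)(1+\theta)/2}$. ∎

## APPENDIX

*Proof of Lemma 2.1.* (a) This part rests on the cosine approximation used in [7, 16, 6]. By Assumption 2.1(i), $|\bar\phi_h(t)|\approx e^{-a|t|^\beta}$ uniformly for $|t|\le3T$. Put
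$$\omega=\frac1\pi\int_0^T\Big|\frac{\bar\phi_K(b_nt)}{\bar\phi_h(t)}\Big|\,dt.$$
Then $\omega\lesssim w$, $|W_n|\le\omega$ and $|W_n'|\le T\omega$. Integration over $[T-2T^{-\beta},T-T^{-\beta}]$ gives $\omega\gtrsim w$.

For each fixed $c<1$, the range $t\le cT$ contributes $o(\omega)$. If $c$ is close to $1$, then $\bar\phi_K(b_nt)>0$ for $cT<t<T$. Let $e^{i\vartheta}$, $|\vartheta|\le\pi$, be the limit in Assumption 2.1(ii). It follows that, uniformly for $|u|\le5$,
$$W_n(u/T)/\omega\to\cos(u+\vartheta),\qquad W_n'(u/T)/(T\omega)\to-\sin(u+\vartheta).$$
We may therefore take $I_n=\{u/T:0.7\le u+\vartheta\le0.9\}$.

(b) We first show that
$$|t_1|^\beta+|t_2|^\beta+|t_3|^\beta-|t_1+t_2+t_3|^\beta\le3-\gamma\qquad\text{for }|t_k|\le1. \tag{A.1}$$
Note that $3-\gamma=1+\max(1,2^{1-\beta})$. By symmetry we may assume $t_1,t_2\ge0$. Put $s=t_1+t_2$. If $s\le1$, then $t_1^\beta+t_2^\beta\le\max(1,2^{1-\beta})$, and (A.1) follows. If $s>1$, the left side is at most
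$$1+t_1^\beta+t_2^\beta-(s-1)^\beta.$$
For $\beta\ge1$ this is at most $2$, by convexity. For $\beta<1$ it is at most $1+2(s/2)^\beta-(s-1)^\beta$, which decreases on $[1,2]$ from the value $1+2^{1-\beta}$. This proves (A.1).

By (1.3), for any $y_1,\dots,y_k$,
$$\Big|E\prod_{l=1}^kW_n(y_l-\varepsilon_0)\Big|\le C\int_{[-T,T]^k}\frac{|\bar\phi_h(t_1+\dots+t_k)|}{\prod_l|\bar\phi_h(t_l)|}\,d\mathbf t.$$
This is $\tilde O(1)$ for $k=1$ and $\tilde O(w^2)$ for $k=2$. By (A.1) it is $\tilde O(w^{3-\gamma})$ for $k=3$.

As in [16, Lemma 3.2], we integrate out the noise site by site. Two windows share $(p-|j-k|)_+$ sites. Among three windows, every site covered more than once lies in the middle one, so there are at most $p$ such sites. Since $3-\gamma\ge2$, part (b) follows.

(c) As $g$ is continuous and positive at $\mathbf x$, we have $P[\mathbf Y_0\in Q_n]\gtrsim1$. Parts (a) and (b) then give $\sigma_0^2(n)\approx w^{2p}=n^\theta$. For $1\le l<p$, part (b) gives $|\operatorname{cov}\{Z_0,Z_l\}|\lesssim w^{2p-2}$. For $l\ge p$,
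$$|\operatorname{cov}\{Z_0,Z_l\}|=|\operatorname{cov}\{E_XZ_0,E_XZ_l\}|\lesssim\alpha(l-p+1).$$
Summing over $l$ completes the proof, since $w^{-2}=n^{-\theta/p}$. ∎

*Proof of Lemma 2.2.* We combine two known devices: symmetrization by repeated differencing (see Götze [10]) and splitting off a smooth component of a law (see Bally and Caramellino [1]).

Let $F$ be a smooth real function with $|\partial_1\cdots\partial_pF|\approx n^{-1/2}$ on $Q_n$. Let $\mathbf u,\mathbf u'$ be independent and uniform on $Q_n$. Applying the Cauchy–Schwarz inequality once in each coordinate gives
$$|Ee^{i\tau F(\mathbf u)}|^{2^p}\le Ee^{i\tau G},\qquad G=\int_{u_1'}^{u_1}\!\cdots\!\int_{u_p'}^{u_p}\partial_1\cdots\partial_pF,$$
since $G$ is the alternating sum of $F$ over the corners of the box.

With probability $4^{1-p}$, each $|u_l-u_l'|$, $l\ge2$, is at least half the side of $Q_n$. On this event, fix all variables except $u_1$. The mixed derivative has constant sign on $Q_n$, so $G$ is monotone in $u_1$ with $|\partial G/\partial u_1|\approx n^{-1/2}$. The conditional law of $G$ thus has a component of mass $\gtrsim1$ that is uniform on an interval of length $\gtrsim n^{-1/2}$. Since $|\sin v/v|\le1-c\min(v^2,1)$, we conclude that, uniformly in $\tau$,
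$$1-|Ee^{i\tau F(\mathbf u)}|\gtrsim\min(\tau^2/n,1). \tag{A.2}$$

Call $j$ *good* if $\bar h(x_l-X_{j+l})\ge2c_0$ for $1\le l\le p$. By Assumption 2.1(iv), this event has positive probability for some $c_0>0$. For good $j$ and large $n$, the conditional density of $\mathbf Y_j$ given $\{X_i\}$ is at least $c_0^p$ on $Q_n$. It therefore contains the uniform law on $Q_n$ with mass $\gtrsim1$. Hence (A.2) also holds for $E_Xe^{i\tau F(\mathbf Y_j)}$.

Let $N$ be the number of good $j<n$ among $0,2q,4q,\dots$. Then $EN\gtrsim n$, and $\operatorname{var}[N]\lesssim n$ by (2.1). So $P[N<EN/2]\lesssim1/n$.

No summand of $S$ involves two of these $N$ windows. Given $\{X_i\}$ and the observations outside these windows, $S$ is therefore a constant plus $N$ independent terms $F_j(\mathbf Y_j)$. By (2.3), the preceding bound applies to each of them. Hence, for some $L\lesssim1$,
$$|Ee^{i\tau S}|\le P[N<EN/2]+\exp\{-\min(\tau^2,n)/L\}.$$
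Take $\tau_n=\ln n+(L\ln n)^{1/2}$. ∎

*Proof of Lemma 2.3.* We treat both kinds of mixing at once, with the following notation.

- Strong mixing: $\|\cdot\|=\|\cdot\|_\infty$, $\lambda(u)=u^{-r}$, $s(u)=u\delta$.
- $\rho$-mixing: $\|\cdot\|=\|\cdot\|_2$, $\lambda(u)=u^{-1}$, $s(u)=\sqrt u\,\delta$.

In the second case $\rho(u)=O(1/u)$, because $\rho$ is monotone and summable. In both cases $\lambda(u)s(u)^r=\delta^r$, and $\lambda(u)s(u)$ decreases by a fixed factor when $u$ is doubled.

Let $A$ be a function of $\{\zeta_j:j\le l\}$ and $A'$ a function of $\{\zeta_j:j\ge l+u\}$, $u\ge1$, both possibly complex. By (2.1) and $q\lesssim1$,
$$|E[AA']-EA\,EA'|\lesssim\lambda(u)\|A\|\,\|A'\|. \tag{A.3}$$
If $B$ and $B'$ are each sums of at most $3u$ consecutive $\zeta_j$, then
$$\|B\|\lesssim s(u),\qquad\|BB'\|\lesssim s(u)^2. \tag{A.4}$$
For strong mixing this is trivial. For $\rho$-mixing it follows from Shao's inequality [18]: when $\sum_k\rho^{1/2}(2^k)<\infty$, a sum of $u$ consecutive centered terms bounded by $\delta$ has fourth moment at most $Cu^2\delta^4$, with $C$ depending only on the mixing rate.

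Put $M_k=\sum_{1\le j\le k}\zeta_j$, with $M_k=0$ for $k\le0$. Put also $e_k=e^{iM_k}$, $\chi_k=Ee_k$ and $v_k=EM_k^2$. By (2.1), $|v_k-v_{k-1}|\lesssim\delta^2$, which proves the first assertion. Next, write
$$e_l-1=\sum_{t=u,2u,4u,\dots}(e_{l+u-t}-e_{l+u-2t})$$
and apply (A.3) and (A.4) to each term. For $A'$ as above this gives
$$|E[e_lA']-\chi_l\,EA'|\lesssim\lambda(u)s(u)\|A'\|. \tag{A.5}$$
Taylor's formula and (A.5) with $u=1$ yield
$$\chi_k-\chi_{k-1}=iE[\zeta_ke_{k-1}]-\tfrac12\chi_{k-1}E\zeta_k^2+\tilde O(\delta^3). \tag{A.6}$$

For $u=1,2,4,\dots$, $u\le n$, let $B=M_{k-u}-M_{k-2u}$ and $B'=M_{k-2u}-M_{k-3u}$. Then
$$E[\zeta_ke_{k-1}]-i\chi_{k-1}E[\zeta_kM_{k-1}]=\sum_uG_u,$$
where
$$G_u=E[\zeta_k(e_{k-u}-e_{k-2u})]-i\chi_{k-1}E[\zeta_kB].$$
By (A.3), both terms of $G_u$ are $\tilde O(\delta\lambda(u)s(u))$. We can also pass from the first term to the second in three steps, each at a cost of $\tilde O(\delta\lambda(u)s(u)^2)$.

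1. Replace $e_{k-u}-e_{k-2u}$ by $iBe_{k-3u}$. The difference is at most $B^2/2+|BB'|$ in modulus, so (A.3) and (A.4) apply.
2. Replace $E[\zeta_kBe_{k-3u}]$ by $\chi_{k-3u}E[\zeta_kB]$, using (A.5).
3. Replace $\chi_{k-3u}$ by $\chi_{k-1}$. They differ by $\tilde O(s(u))$, and $|E[\zeta_kB]|\lesssim\delta\lambda(u)s(u)$.

Therefore
$$|G_u|\lesssim\delta\lambda(u)\min\{s(u),s(u)^2\}\le\delta\lambda(u)s(u)^r=\delta^{1+r}.$$
There are $O(\ln n)$ values of $u$, and $v_k-v_{k-1}=E\zeta_k^2+2E[\zeta_kM_{k-1}]$. Hence (A.6) becomes
$$\chi_k=\chi_{k-1}e^{-(v_k-v_{k-1})/2}+\tilde O(\delta^{1+r}).$$
Multiply by $e^{v_k/2}$, which is bounded since $v_k\lesssim n^{-\theta}$, and sum over $k\le n$. This gives $e^{v_n/2}\chi_n=1+\tilde O(n\delta^{1+r})$. ∎
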